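# Reducing Disparate Impact Through Unawareness: Guarantees and Computational Limits under a Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model without a protected attribute, known as Fairness through Unawareness (FtU), has been observed to reduce disparate impact at little cost in accuracy. It comes with no guarantee, since proxies can restore the disparity and even amplify it. In this paper, we show that a different way of training provides a guarantee for arbitrary proxies and without any demographic data. We assume that outcomes follow a logistic model with bounded features and coefficients, a group penalty $c$, and bounded score densities. Our learner then lowers the signed disparate impact at every threshold by at least the overlap of the two groups near that threshold, up to an error $O(\theta c)$. It loses $O(c^2)$ in accuracy and runs in polynomial time for every fixed $\theta>0$. It works by keeping nearly all predictions close to the interval between the two group-specific scores. Without the density assumption, we determine the cost of this property for statistical query learners: with $d$ features, coming within $\gamma$ of the interval on all but a $\Theta(\sqrt{\gamma/c})$ fraction of the population has worst-case complexity $d^{\tilde\Theta(\sqrt{c/\gamma})}$ for large $d$.

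## 1 Introduction

When predictions guide decisions about jobs, credit, or public services, the simplest precaution against discrimination is to delete the protected attribute and train on the remaining data. Often there is no other option, because the attribute was never recorded. The standard objection to this practice is that other features act as proxies [6, 21].

Höltgen and Oliver [11] recently made a case for FtU. In their experiments, unaware models had substantially lower disparate impact than aware models and almost the same accuracy. They explain this through model multiplicity: decisions near the threshold can be changed cheaply. However, their upper bounds do not determine the direction of the change, and their guarantee for logistic regression concerns a model obtained by fitting the aware model and then deleting its group coefficient. This leaves a basic question open. *Can a learner that never sees the attribute be relied on to produce a less discriminatory alternative?*

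Neither obvious candidate can. Retrained logistic regression can raise disparate impact from 0 to 1, as we show below. The Bayes-optimal unaware predictor behaves well, but it depends on the relation between the proxies and the attribute, which can be too complex to learn. We show that this relation does not have to be learned.

The main **contributions** are the following. They assume a correctly specified aware logistic model with bounded features and coefficients, and they measure disparate impact with a sign, against the group that this model penalises.

- We give a learner that sees only features and labels. If the aware scores have bounded densities, it reduces disparate impact at every threshold by an explicit overlap term, up to an arbitrarily small multiple of the group penalty $c$, at an accuracy cost of order $c^2$. It takes polynomial time for each fixed multiple. One output works for all attributes that satisfy the assumptions, whatever their proxies (Theorem 1).
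- Where the overlap is of order $c$ and both groups have constant size, this is a constant fraction of the best reduction available to any classifier within the same accuracy budget (Corollary 1).
- For statistical query learners and arbitrary score distributions, we determine the exponent of the cost of the underlying individual-level guarantee up to a logarithmic factor (Theorem 2). We also show that no such learner achieves Theorem 1 in fully polynomial time (Theorem 3).

The **structure** of the paper follows these steps. Section 2 reviews related work. Section 3 shows how retraining fails and identifies the property that it lacks. Section 4 presents the learner, and Section 5 the lower bounds. Section 6 discusses their practical meaning, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related work

### 2.1 Unawareness and less discriminatory alternatives

Models of similar accuracy can differ greatly in fairness [3], which motivates the search for less discriminatory algorithms [4]. If the attribute is available, group-specific thresholds give the best trade-off between accuracy and parity [18, 20]. If it is available only in training, one can fit an aware model and neutralise its group coefficient [11, 22]. Kleinberg and Mullainathan [17] show, under a likelihood ratio condition, that adding group membership to a coarse group-agnostic predictor improves efficiency at the expense of equity. Their predictors are exact conditional averages. Our Proposition 1 extends the coefficient-deletion calculation in [11, Proposition 6]. The new step is to learn a model to which it applies without observing the attribute.

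### 2.2 Fairness without demographic data

Disparities with respect to an unobserved attribute are generally not identified, even with auxiliary data [13]. Existing guarantees concern the loss of the worst-off group [9], or rely on group functions or proxies of controlled quality [2, 7, 8]. We use no such information. We bound the change in disparate impact relative to the aware model, although the learner can measure neither of the two disparities.

### 2.3 Techniques

Our training procedure is the multicalibration algorithm of Hébert-Johnson et al. [10], applied to monomials. Our contribution is its analysis for groups that these monomials need not describe. Multicalibration for all halfspaces would give the property we need directly, but it requires agnostic learning of halfspaces. We avoid this with Chebyshev polynomials, whose growth outside $[-1,1]$ is a familiar tool in DNF learning [19] and reliable learning [14].

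The closest statistical result is that of Amortila, Cao, and Krishnamurthy [1]. For a finite class with uniform misspecification $\varepsilon_\infty$, their estimator is within $4\varepsilon_\infty$ of the truth on most inputs, and they leave computation open. In our setting, an error of this size is as large as the group penalty itself, so it does not determine the direction of the effect.

Our lower bounds use the statistical query model [15] and the orthogonality argument of Blum et al. [5].

## 3 Retrained unaware models can amplify disparities

### 3.1 Setting

A population is a distribution of features $X\in[-1,1]^d$, a label $Y\in\{0,1\}$, and an attribute $A\in\{\mathcal A,\mathcal B\}$. Let $P_{\mathcal A},P_{\mathcal B}$ be the feature distributions of the groups, and let $p>0$ be the share of the smaller group. Write $\sigma(z)=1/(1+e^{-z})$. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Fix $R\ge1$.

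**Assumption 1 (Logistic Model).** We have $P(Y=1\mid X,A)=g_A(X)$, where
$$g_{\mathcal B}(x)=\sigma(\ell(x)),\qquad g_{\mathcal A}(x)=\sigma(\ell(x)+c),$$
the function $\ell$ is affine with weight at most $R$, and $c\ge 1/R$.

**Assumption 2 (Bounded Score Densities).** The random variables $g_{\mathcal A}(X)$ and $g_{\mathcal B}(X)$ have densities bounded by $\rho$.

Thus $\mathcal B$ denotes the penalised group. Neither assumption restricts $P(A\mid X)$. An *unaware learner* knows $R$ and receives independent samples of $(X,Y)$. It knows nothing else about $A$, $\ell$, $c$, or $\rho$.

For a threshold $t\in(0,1)$, the aware classifier is $F_t=\mathbb 1[g_A(X)\ge t]$. An unaware predictor $f$ gives the classifier $G_t=\mathbb 1[f(X)\ge t]$. For any classifier $F$, define its disparate impact and its utility by
$$\mathsf{DI}(F)=\mathbb E[F\mid\mathcal A]-\mathbb E[F\mid\mathcal B],\qquad U_t(F)=2\,\mathbb E[(Y-t)F].$$
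The classifier $F_t$ maximises $U_t$. Differences in $U_{1/2}$ equal differences in the accuracy $\mathrm{Acc}$.

**Example 1.** Let $0<c\le1/2$. Let $X$ be symmetric, with $|X|$ uniform on $[0.9,1.1]\cup[1.9,2.1]$; it can be rescaled to $[-1,1]$. Let $A=\mathcal A$ exactly when $X>0$, and take $\ell(x)=-c(7+4x)/14$. Assumption 2 holds with $\rho=22/c$. At $t=1/2$, the aware classifier has disparate impact $0$. Logistic regression retrained without $A$, on unlimited data, has disparate impact $1$.

### 3.2 Safe predictors

In Example 1, retraining gives some members of $\mathcal B$ a score even lower than their penalised one. Call $[g_{\mathcal B}(x),g_{\mathcal A}(x)]$ the *band* at $x$, and call the distance $o(x)$ from $f(x)$ to the band the *overshoot*. We say that $f$ is *$(\gamma,\delta)$-safe* if $P(o(X)>\gamma)\le\delta$.

The attribute affects the aware decision exactly on the set
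$$D_t=\{x:g_{\mathcal B}(x)<t\le g_{\mathcal A}(x)\}.$$
Define the *overlap* and the *crossing mass* by
$$\omega_t=\int_{D_t}\min(dP_{\mathcal A},dP_{\mathcal B}),\qquad H_t=P(f\ge t>g_{\mathcal A})+P(f<t\le g_{\mathcal B}).$$
A predictor without overshoot has $H_t=0$ for all $t$. When $F_t$ is replaced by $G_t$, the members of $\mathcal B$ who lose a positive decision and the members of $\mathcal A$ who gain one have total mass at most $H_t$.

**Proposition 1 (Crossings and Disparate Impact).** *Under Assumption 1, every unaware predictor satisfies*
$$\mathsf{DI}(G_t)\le\mathsf{DI}(F_t)-\omega_t+H_t/p .$$
*The same bound holds for $|\mathsf{DI}(G_t)|$ if*
$$\mathsf{DI}(\mathbb 1[g_{\mathcal A}\ge t])+\mathsf{DI}(\mathbb 1[g_{\mathcal B}\ge t])\ge0. \tag{1}$$

Condition (1) says that the two group-specific rules, each applied to everybody, do not favour $\mathcal B$ on average. The term $\omega_t$ cannot be improved in general: if $X$ is independent of $A$, every unaware classifier reduces disparate impact by exactly $\omega_t$.

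The label rate $\eta(x)=P(Y=1\mid X=x)$ lies in the band, since it is an average of the endpoints. Conversely, any band that contains $\eta$ arises from an attribute, namely the one with
$$P(\mathcal A\mid X=x)=\frac{\eta(x)-g_{\mathcal B}(x)}{g_{\mathcal A}(x)-g_{\mathcal B}(x)}. \tag{2}$$
The learner therefore faces its own form of model multiplicity. Many aware models explain the same unaware data, and it has to respect all of their bands. This can force it to leave the logistic class.

**Example 2.** Let $X$ be uniform on $\{\pm1\}^2$, and let $\eta(x)=\sigma(\lambda x_1x_2)$ with $\lambda>0$. Fix a vertex $v$, and let $K(x)$ be the Hamming distance to it, which is affine in $x$. Take $c=4\lambda$. Set $\ell=\lambda(1-2K)$ if $v_1v_2=1$, and $\ell+c=-\lambda(1-2K)$ otherwise. This band contains $\eta$ everywhere and excludes $1/2$ at $v$. A predictor inside all four bands therefore classifies $x_1x_2$ correctly, which no linear classifier does.

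## 4 Less discriminatory algorithms without the attribute

### 4.1 A guarantee at every threshold

**Theorem 1 (Guarantee for Unaware Learning).** *Let $\theta,\beta\in(0,1)$. There is an unaware learner with time and sample complexity $(dmR)^{O(m)}\log(2/\beta)$, where $m=O(\theta^{-1/2}\log(2/\theta))$, whose output has the following property with probability at least $1-\beta$. For all attributes satisfying Assumptions 1 and 2, and all thresholds $t$, we have $H_t\le\theta\rho c$ and*
$$\mathsf{DI}(G_t)\le\mathsf{DI}(F_t)-\omega_t+\frac{\theta\rho c}{p},\qquad U_t(G_t)\ge U_t(F_t)-\Big(\frac18+\theta\Big)\rho c^2. \tag{3}$$
*Under condition (1), the first bound also holds for $|\mathsf{DI}(G_t)|$.*

If the features identify the groups perfectly, then $\omega_t=0$, and the theorem says that disparate impact increases by at most $\theta\rho c/p$. In Example 1, this is $44\theta$, compared with $1$ for retraining. If the groups overlap near the threshold, it gives a reduction of the best possible order.

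**Corollary 1 (Comparison with the Rashomon Set).** *In Theorem 1, let $\theta=\kappa p/2$ with $0<\kappa\le1/4$. At every threshold with $\omega_t\ge\kappa\rho c$, the classifier $G_t$ reduces disparate impact by at least $\omega_t/2$. This is at least a fraction $\kappa p/2$ of the reduction achieved by any classifier, aware or unaware, that meets the utility bound in (3).*

### 4.2 The learner

Fix an odd integer $m\ge9$, and set
$$N=\lceil(30mR^2)^{2m+2}\rceil,\qquad \nu=1/(6N^2).$$
Divide $[0,1]$ into $N$ equal cells. Start from $h\equiv1/2$ and repeat the following steps.

1. Let $f(x)$ be the midpoint of the cell containing $h(x)$.
2. For every midpoint $v$ and every monomial $\phi$ of degree at most $m$, estimate $\mathbb E[\mathbb 1[f=v](Y-h)\phi]$ to within $\nu$.
3. If all estimates are smaller than $2\nu$ in absolute value, return $f$. Otherwise, choose a violating pair, add $\pm\nu\,\mathbb 1[f=v]\phi$ to $h$ with the sign of the estimate, and clip $h$ to $[0,1]$.

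There is no fairness objective here: every update lowers the squared error.

**Proposition 2 (Multicalibration Implies Safety).** *If the estimates have the stated accuracy, the learner stops after at most $\nu^{-2}$ updates, and its output satisfies the following.*

*(a) For every attribute satisfying Assumption 1 and every $\gamma\in(0,c/4]$,*
$$P(o(X)>\gamma)\le\frac c\gamma\exp\big(-2m\sqrt{\gamma/c}\big).$$

*(b) If Assumption 2 also holds and $\theta\ge9(\ln m/m)^2$, then for all $t$,*
$$H_t\le\theta\rho c,\qquad U_t(F_t)-U_t(G_t)\le(1/8+\theta)\rho c^2.$$

*(c) Its log-loss is at most $2^{-m}$ larger than that of any unaware logistic model of weight at most $R$.*

The idea is as follows. On a level set of $f$, the position of $f$ relative to the band, measured on the logit scale, is an affine function $u(x)$. We normalise it so that the band is $[-1,1]$. Inside the band, the proxies control the sign of the residual $f-\eta$, but the residual is small. Outside, it has the sign of $u$, whatever the proxies are.

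The Chebyshev polynomial $T_m(u)$ is bounded inside the band, and outside it grows quickly with that same sign. Hence overshoot creates a correlation between the residual and a polynomial, which the learner would have removed. Applying this argument separately at each distance from the threshold makes the error proportional to $\rho c$. This is why the degree $m$ does not depend on $c$.

## 5 The computational price of unawareness

We next ask whether the exponent has to grow. A *statistical query (SQ) learner* accesses the data through $Q$ adaptive queries $\varphi(x,y)\in[-1,1]$. Each is answered by a number within a tolerance $\nu$ of $\mathbb E\varphi(X,Y)$, and the learner must succeed for all such answers. We call $Q/\nu^2$ its *complexity*. Our learner is of this kind, with complexity $(dmR)^{O(m)}$. The following bounds allow any form of output and need no hardness conjecture.

**Theorem 2 (The Exponent of Safety).** *Let $n\ge144$ and $3\le k\le\sqrt n$ be integers, and set*
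$$d=\frac{n(n+1)}2,\quad R=3,\quad c=1,\quad\gamma=\frac{c}{10k^2},\quad\delta=\frac1{24k}.$$
*Suppose that an unaware SQ learner is $(\gamma,\delta)$-safe with probability at least $2/3$ on each population satisfying Assumption 1 with these parameters. Then its complexity is at least $d^{k/4}/24$. Complexity $d^{O(k\log k)}$ suffices.*

Since $k=\Theta(\sqrt{c/\gamma})$, the square root in Proposition 2(a) belongs to the problem itself. The cost is that of not knowing the aware model, as $g_{\mathcal A}$ would be a perfectly safe predictor.

Safety is a requirement on individual predictions. The next result shows that it is also hard merely to avoid an increase in overall disparate impact.

**Theorem 3 (Hardness of Avoiding an Increase).** *Let $k\ge2$ and $n\ge k^2$ be integers, and let $c,\mu\in(0,1/2]$, $d=n+2$, and $R=3/c$. For every unaware SQ learner of complexity below $n^{k/2}/3$, there is a population satisfying Assumption 1, with $p=1/2$ and*
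$$1-2\mu\le\mathsf{DI}(F_{1/2})\le1-1.9\mu,$$
*on which, for suitable valid answers and with probability greater than $1/3$, the output classifier $G$ satisfies*
$$\mathsf{DI}(G)\ge\mathsf{DI}(F_{1/2})+0.8\mu-5\big(\mathrm{Acc}(F_{1/2})-\mathrm{Acc}(G)\big).$$
*If $\mu=c(100k)^{-k-1}$, then Assumption 2 holds with $\rho=12$.*

This has two consequences. First, take $\mu=1/2$. The aware model has disparate impact at most $0.05$, whereas an output of nearly equal accuracy has about $0.4$ or more. Efficient SQ learners therefore need some restriction like Assumption 2.

Second, take $\mu=c(100k)^{-k-1}$ and $\theta=c=(100k)^{-k-1}/50$, so that $0.8\mu=40c^2$. The bounds (3) allow an increase in disparate impact of at most $24c^2$ and an accuracy loss of at most $3c^2$. Since $24+5\cdot3<40$, they fail. Thus any SQ learner achieving (3) needs an exponent of $d$ of at least $\Omega(\log(1/\theta)/\log\log(1/\theta))$.

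## 6 Discussion: Implications for practice

Höltgen and Oliver discuss the Austrian model for profiling job seekers, whose published coefficient for women is $-0.14$ [11, 12]. It gives a sense of scale. For an additive penalty $c=0.14$, the band is at most 3.5 percentage points wide, and the overlap can be close to $0.035\rho$. For small $\theta$, the utility loss in (3) is at most about $0.0025\rho$. We do not claim that this system satisfies our assumptions. In particular, it has a further term that applies only to women.

Three limits matter in applications.

- **Correct specification.** The bounds on overshoot and crossings use only that $\eta$ lies in the band. They therefore extend to several groups, with $c$ the range of the group offsets. They do not cover arbitrary misspecification.
- **Direction.** The guarantee moves decisions against the sign of the group coefficient. If that coefficient benefits a socially disadvantaged group, for example by correcting a biased test score, then FtU works against that group [18].
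- **Running time.** Our constants are far too large for direct use, and we report no experiments.

## 7 Conclusion

We have shown that the reliability of FtU depends on the learner. Under a logistic model with bounded score densities, ordinary retraining can turn parity into complete separation of the groups. A learner that is multicalibrated for low-degree monomials instead obtains the overlap reduction at every threshold, up to a controlled error, without information about the groups or their proxies. For SQ learners, its exponent is nearly optimal for individual-level safety. For the aggregate guarantee (3), the optimal exponent lies between roughly $\log(1/\theta)$ and $\theta^{-1/2}$ and remains open.

## Ethical considerations

Our guarantee is relative to an aware model and to the recorded labels, and both may reflect injustice. It does not imply parity. It is also no reason to stop collecting demographic data for audits, which are needed to check the assumptions and to measure the disparity that remains.

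## A Proofs

We repeatedly use that $\sigma'\le1/4$ everywhere and $\sigma'>1/5$ on $[-0.9,0.9]$.

### A.1 Results in Section 3

**Verification of Example 1.** A person with feature $x$ has aware logit $\operatorname{sign}(x)\,c(7-4|x|)/14$. The aware classifier accepts the half of $\mathcal A$ near $1$ and the half of $\mathcal B$ near $-2$. Its disparate impact is therefore $0$.

The unaware log-loss is strictly convex and coercive. The law of $(X,Y)$ is invariant under $(x,y)\mapsto(-x,1-y)$, so the minimiser has intercept $0$. Its slope then has the sign of $\mathbb E[X(Y-1/2)]$.

The function $x(7-4x)$ is positive on $[0.9,1.1]$, with mean $3-1/75$. It is negative on $[1.9,2.1]$, with mean $-2-1/75$. Hence
$$\mathbb E[X(Y-1/2)]\ge\frac c{28}\left(\frac{3-1/75}{5}-\frac{2+1/75}{4}\right)>0.$$
The retrained classifier thus accepts exactly group $\mathcal A$.

Finally, $X$ has density $5/4$ on its support. Both logits have slope $-2c/7$ and lie in $[-0.55,0.55]$. The score densities are therefore at most $\frac54\cdot\frac7{2c}\cdot5<22/c$. ∎

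**Proof of Proposition 1.** Write $\mathsf{DI}(F_t)-\mathsf{DI}(G_t)=\Delta+\Delta'$, where $\Delta$ is the contribution of $D_t$ and $\Delta'$ that of its complement. Outside $D_t$, the classifiers differ on mass $H_t$, so $|\Delta'|\le H_t/p$. On $D_t$, the aware classifier accepts exactly group $\mathcal A$, so
$$\Delta=\int_{D_t}(1-G_t)\,dP_{\mathcal A}+\int_{D_t}G_t\,dP_{\mathcal B}.$$
This lies between the integrals over $D_t$ of the minimum and the maximum of the two measures:
$$\omega_t\le\Delta\le P_{\mathcal A}(D_t)+P_{\mathcal B}(D_t)-\omega_t .$$
The lower bound gives the first claim.

The left side of (1) equals $2\mathsf{DI}(F_t)-P_{\mathcal A}(D_t)-P_{\mathcal B}(D_t)$. Under (1), we therefore have $\Delta\le2\mathsf{DI}(F_t)-\omega_t$. Thus $-\mathsf{DI}(G_t)\le\mathsf{DI}(F_t)-\omega_t+H_t/p$. ∎

### A.2 Results in Section 4

**Proof of Proposition 2.** Put $s=c/4$. This bounds the width of the band.

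*Step 1: Calibration.* In each update, the true correlation has the estimated sign and absolute value at least $\nu$. Since $|\phi|\le1$, the update lowers $\mathbb E(Y-h)^2$ by at least $2\nu^2-\nu^2=\nu^2$. Clipping cannot increase this error, so there are at most $\nu^{-2}$ updates.

At termination, all true correlations are at most $3\nu$ in absolute value. Define
$$e_v=\max_\phi\big|\mathbb E[\mathbb 1[f=v](Y-v)\phi]\big|.$$
Since $|f-h|\le1/(2N)$,
$$\sum_v e_v\le3\nu N+\frac1{2N}=\frac1N. \tag{4}$$

*Step 2: The test polynomials.* For each midpoint $v$, let
$$u_v(x)=\frac2c\big(\sigma^{-1}(v)-\ell(x)\big)-1.$$
Since $|\sigma^{-1}(v)|\le\ln(2N)$, this affine function has weight at most $5R^2\ln(2N)$. The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ shows that $T_m$ has weight at most $3^m$. Weight is submultiplicative, so $T_m(u_v)$ has degree at most $m$ and weight at most $\Lambda=(15R^2\ln(2N))^m$. Consequently,
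$$\big|\mathbb E[\mathbb 1[f=v](v-\eta)T_m(u_v)]\big|\le\Lambda e_v. \tag{5}$$
From $\ln(2N)\le2m(2N)^{1/(2m)}$, the choice of $N$, and $s\ge1/(4R)$, we get
$$\frac\Lambda N\le(30mR^2)^m\sqrt{2/N}\le\frac1{32R^2}\le\min(s,s^2/2). \tag{6}$$

*Step 3: The overshoot inequality.* Suppose $f(x)=v$, and recall that $\eta(x)$ lies in the band.

- If $v$ is above the band, then $v-\eta\ge o$. The slope of $\sigma^{-1}$ is at least $4$, so $u_v\ge1+2o/s$.
- If $v$ is below the band, then $v-\eta\le-o$ and $u_v\le-1-2o/s$.
- If $v$ is in the band, then $|v-\eta|\le s$ and $|u_v|\le1$.

The polynomial $T_m$ is odd, bounded by $1$ on $[-1,1]$, and increasing on $[1,\infty)$. In all three cases,
$$(v-\eta)T_m(u_v)\ge o\,T_m(1+2o/s)-s\,\mathbb 1[o=0].$$
Summing (5) over the midpoints in any set $I$ gives
$$\mathbb E\big[\mathbb 1[f\in I]\,o\,T_m(1+2o/s)\big]\le s\,P(f\in I,\ o=0)+\Lambda\sum_{v\in I}e_v. \tag{7}$$

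*Step 4: Growth of $T_m$.* For $z\ge1$, we have $T_m(z)\ge\frac12(z+\sqrt{z^2-1})^m$. For $y\in[0,1]$, this gives
$$T_m(1+2y)\ge\tfrac12(1+2\sqrt y)^m\ge\tfrac12e^{m\sqrt y}. \tag{8}$$
The roots of $T_m$ are symmetric and lie in $(-1,1)$, so $T_m(z)/z^m$ is nondecreasing on $[1,\infty)$. For $z\in[1,3]$ and $j\ge0$, it follows that
$$T_m(z+2j)\ge(1+2j/3)^3\,T_m(z)\ge(1+j)^2\,T_m(z). \tag{9}$$

*Step 5: Part (a).* Take $I=[0,1]$ in (7). By (4) and (6), the right side is at most $2s$. By (8), the left side is at least $\frac\gamma2e^{m\sqrt{\gamma/s}}P(o>\gamma)$. Substituting $s=c/4$ proves (a).

*Step 6: Crossings.* Set $y=(4\ln m/m)^2$, which is at most $1$ because $m\ge9$. Set $\gamma=sy$. The assumption on $\theta$ gives
$$\tfrac{33}{16}\gamma=\tfrac{33}4c\,(\ln m/m)^2\le\theta c. \tag{10}$$
Split the upward crossings $\{f\ge t>g_{\mathcal A}\}$ into a *near* part, where $g_{\mathcal A}\ge t-\gamma$, and the remaining *far* part $E$. The near part has probability at most $\rho\gamma$.

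For $j\ge0$, let $I_j=[t+js,\,t+(j+1)s)$. On $E\cap\{f\in I_j\}$, we have $o>\gamma+js$. By (8) and (9), on this event
$$T_m(1+2o/s)\ge(1+j)^2m^4/2.$$
If instead $f\in I_j$ and $o=0$, then $g_{\mathcal A}\in[t+js,\,t+(j+2)s)$. This has probability at most $2\rho s$.

Apply (7) to each $I_j$ and sum. Using (4), (6), and $\rho\ge1$, which holds because the scores lie in $[0,1]$, we obtain
$$\mathbb E[o\,\mathbb 1_E]\le\frac2{m^4}\left(2\rho s^2\sum_{j\ge0}\frac1{(1+j)^2}+\frac{s^2}2\right)\le\frac{8\rho s^2}{m^4}\le\frac{\rho\gamma^2}{32}. \tag{11}$$
Since $o>\gamma$ on $E$, it follows that $P(E)\le\rho\gamma/32$.

The same argument bounds the downward crossings, using $g_{\mathcal B}$ and the intervals $[t-(j+1)s,\,t-js)$. Hence $H_t\le\frac{33}{16}\rho\gamma\le\theta\rho c$.

*Step 7: Utility.* For every classifier $G$,
$$U_t(F_t)-U_t(G)=2\,\mathbb E\big[|g_A(X)-t|\,\mathbb 1[G\ne F_t]\big]. \tag{12}$$
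The set $D_t$ has probability at most $\rho s$, and $|g_A-t|\le s$ on it. On near crossings, $|g_A-t|\le s+\gamma\le2s$. On far crossings, $|g_A-t|\le s+o$. By (10) and (11), the utility loss of $G_t$ is at most
$$2\rho s^2+4\left(2s\rho\gamma+\frac{s\rho\gamma}{32}+\frac{\rho\gamma^2}{32}\right)\le\frac{\rho c^2}8+\frac{33}{16}\rho c\gamma\le\Big(\frac18+\theta\Big)\rho c^2 .$$
This completes (b).

*Step 8: Part (c).* Let $\ell'$ be affine with weight at most $R$. The log-loss is convex in the logit, with derivative $f-Y$. The excess loss of $f$ over $\sigma(\ell')$ is therefore at most $\mathbb E[(f-Y)(\sigma^{-1}(f)-\ell')]$. By (4), this is at most $(\ln(2N)+R)/N\le N^{-1/2}\le2^{-m}$. ∎

**Proof of Theorem 1.** Run the learner with the smallest odd $m\ge9$ such that $9(\ln m/m)^2\le\theta$. Then $m=O(\theta^{-1/2}\log(2/\theta))$.

The learner needs at most $Q=(\nu^{-2}+1)N(d+1)^m$ estimates, each of the mean of a variable in $[-1,1]$. By Hoeffding's inequality [16], $O(\nu^{-2}\log(2Q/\beta))$ fresh samples per round make all of them accurate with probability at least $1-\beta$. We stop the learner if it exceeds the bound on the number of updates. The function $h$ is evaluated by replaying the updates, so the total cost is $(dmR)^{O(m)}\log(2/\beta)$.

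The event that all estimates are accurate refers only to the law of $(X,Y)$. On this event, Proposition 2(b) holds for all attributes and thresholds at once. Proposition 1 gives the bounds on disparate impact. ∎

**Proof of Corollary 1.** We have $\theta\rho c/p=\kappa\rho c/2\le\omega_t/2$, which gives the first claim.

For the second, we use a continuous version of the multiplicity argument in [11, Propositions 2 and 4]. Assumption 2 gives $P(|g_A(X)-t|\le a)\le4\rho a$. By (12), a classifier that differs from $F_t$ on mass $q$ loses utility at least
$$2\int_0^\infty(q-4\rho a)_+\,da=\frac{q^2}{4\rho}.$$
The budget in (3) is at most $\rho c^2/4$, so $q\le\rho c$. Such a classifier changes disparate impact by at most $\rho c/p$, while $G_t$ reduces it by at least $\kappa\rho c/2$. ∎

### A.3 Results in Section 5

Both proofs use the following form of the argument in [5].

**Lemma 1 (Orthogonal Alternatives).** *Fix a feature distribution and a reference label rate $\eta_0$. Consider label rates $\eta_0+\tau h_S$, where $\tau=\pm1$ and the functions $h_S$ are pairwise orthogonal with $|h_S|\le1/2$. Answer each query with its reference expectation whenever this is valid, and exactly otherwise. For each random seed of an SQ learner, all but $Q/\nu^2$ indices $S$ lead, for both signs $\tau$, to the same output as the reference distribution.*

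*Proof.* The expectation of a query $\varphi$ differs from its reference value by
$$\tau\,\mathbb E\big[h_S(X)(\varphi(X,1)-\varphi(X,0))\big].$$
By Bessel's inequality, the squares of these differences sum over $S$ to at most $1$. Thus at most $\nu^{-2}$ of them exceed $\nu$ in absolute value. Take the union over the $Q$ queries of the reference run. ∎

**Proof of Theorem 2.** The upper bound is Proposition 2(a) with $m=O(k\log k)$.

*Construction.* Let $z$ be uniform on $\{\pm1\}^n$. The features are the $z_i$ and the products $z_iz_j$ with $i<j$. For a set $S$ of size $k$, let
$$K=\sum_{i\in S}\frac{1-z_i}2,\qquad\chi_S=(-1)^K,\qquad\lambda=\frac1{2k^2},\qquad\eta=\sigma(\lambda\chi_S).$$
For each $j\in\{0,\dots,k\}$, define a band with $c=1$ by
$$\ell=\lambda\big(1-2(K-j)^2\big)\quad(j\text{ even}),\qquad \ell+1=-\lambda\big(1-2(K-j)^2\big)\quad(j\text{ odd}).$$
The function $K-j$ has weight at most $k$ in $z$. Hence $\ell$ is affine in the features, with weight at most $3$.

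Let $j$ be even. Then $\ell=\lambda=\lambda\chi_S$ when $K=j$, and $\ell\le-\lambda$ otherwise. Moreover, $\ell+1\ge\lambda$ everywhere. The band thus contains $\eta$, and the odd case is symmetric. By (2), we obtain $k+1$ populations that satisfy Assumption 1 and have the same law of $(X,Y)$.

*Safety forces prediction of the parity.* Let $\hat\chi=1$ if $f\ge1/2$, and $\hat\chi=-1$ otherwise. On the slice $K=j$, a mistake $\hat\chi\ne\chi_S$ overshoots band $j$ by at least $\sigma(\lambda)-1/2>\lambda/5=\gamma$.

Use the answers of Lemma 1, with $\eta_0=1/2$, $\tau=1$, and $h_S=(\sigma(\lambda)-1/2)\chi_S$. They do not depend on $j$. Applying the safety guarantee to each $j$ separately and summing, we obtain for every $S$
$$\mathbb E_{\text{seed}}\,P(\hat\chi\ne\chi_S)\le\sum_{j=0}^k\Big(\delta+\frac13P(K=j)\Big)\le\frac5{12}.$$

*Counting.* Let $C=\binom nk\ge144$. By Bessel's inequality and Cauchy–Schwarz, the output of the reference run has error at least $1/2-1/(2\sqrt C)$ on average over $S$. Lemma 1 now gives
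$$\frac5{12}\ge\frac12-\frac1{24}-\frac{Q}{\nu^2C}.$$
Hence $Q/\nu^2\ge C/24$. Finally, $C\ge(n/k)^k\ge n^{k/2}\ge d^{k/4}$. ∎

**Proof of Theorem 3.** Put $r=1/(100k)$ and $\lambda=cr^{k+1}$.

*Construction.* Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(r)$ variables. Independently of them, draw $(V,J)$ as follows.

- With probability $1-\mu$ (the *easy region*), $J=0$ and $V$ is uniform on $[-2,-1]\cup[1,2]$.
- With probability $\mu$ (the *hard region*), $J$ is a uniform sign and $V$ is independently uniform on $[-\lambda,\lambda]$.

The features are $(V/2,J,J\xi_1,\dots,J\xi_n)$. For a set $S$ of size $k$ and a sign $\tau$, let
$$K=\sum_{i\in S}\xi_i,\qquad\psi_S=\prod_{i\in S}\Big(1-\frac{\xi_i}r\Big),\qquad \ell=V-\frac c2+\tau J\Big(\frac c2+2\lambda-\frac{cK}{2k}\Big).$$
Then $\ell$ is affine in the features, with weight at most $3$. In the easy region, let $A=\mathcal A$ exactly when $V>0$. In the hard region, set
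$$\eta=\sigma(V)+\tau J\lambda\psi_S$$
and define $A$ by (2). Labels are drawn with probability $g_A(X)$.

*The band contains $\eta$.* The map $(V,J)\mapsto(-V,-J)$ replaces $\eta$ by $1-\eta$ and reflects the band about $1/2$. It therefore suffices to consider $\tau J=1$. In this case,
$$\ell=V+2\lambda-\frac{cK}{2k},\qquad \ell+c\ge V+\frac c2.$$
Since $|\lambda\psi_S|\le cr$, we have $|\sigma^{-1}(\eta)-V|\le5cr=c/(20k)$. This gives $\eta\le g_{\mathcal A}$. If $K\ge1$, it also gives $\eta\ge g_{\mathcal B}$, because $2\lambda\le c/(50k)$. If $K=0$, then $g_{\mathcal B}\le\sigma(V)+\lambda/2\le\eta$. Thus Assumption 1 holds. The same symmetry exchanges the groups, so $p=1/2$.

*Score densities.* If $\mu=\lambda$, then $\ell(X)$ has density at most $(1-\mu)/2+\mu/(2\lambda)\le1$. Both $\ell$ and $\ell+c$ lie in $[-2.25,2.25]$, where $\sigma'\ge1/12$. Hence Assumption 2 holds with $\rho=12$.

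*The aware classifier.* Write $F=F_{1/2}$. Let $a=1$ on $\mathcal A$ and $a=-1$ on $\mathcal B$, so that $\mathsf{DI}(G)=2\mathbb E[Ga]$ for every classifier $G$.

If $\tau J=1$ and $K=0$, then $\ell>0$, so $F=1$. On this event, (2) gives $P(\mathcal A\mid X)\le\lambda/(c/5)\le0.01$. Moreover, $P(K\ge1)\le kr=0.01$. By symmetry, conditionally on the hard region, we have
$$a=-\tau J\quad\text{and}\quad F=\mathbb 1[\tau J=1]$$
outside an event of probability at most $0.02$.

The hard region therefore contributes at most $2\mu(-1/2+0.04)=-0.92\mu$ to $\mathsf{DI}(F)$. It contributes at least $-\mu$, since half of it belongs to $\mathcal B$. The easy region contributes $1-\mu$. This proves the stated bounds on $\mathsf{DI}(F)$.

*An unaware classifier.* Fix $G$, and choose $\tau$ such that $\tau\,\mathbb E[GJ]\le0$. The hard region then contributes at least $-0.08\mu$ to $\mathsf{DI}(G)$.

Suppose that $G$ differs from $F$ on mass $q$ in the easy region. This lowers the contribution of that region by $2q$. By (12), the accuracy loss of $G$ is at least $(2\sigma(1)-1)q\ge0.4q$. Hence, for every $S$,
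$$\mathsf{DI}(G)-\mathsf{DI}(F)\ge0.84\mu-5\big(\mathrm{Acc}(F)-\mathrm{Acc}(G)\big). \tag{13}$$

*Counting.* The feature distribution does not depend on $(S,\tau)$. The functions $h_S=\lambda J\psi_S$ are bounded by $1/2$. They are orthogonal, because the factors $1-\xi_i/r$ are independent and have mean zero. Apply Lemma 1 with $\eta_0=\sigma(V)$ in the hard region and the common label rate in the easy region.

We have $Q/\nu^2<n^{k/2}/3\le\binom nk/3$. For each seed, more than two thirds of the sets $S$ therefore lead to the reference output. For each of these sets, at least one sign $\tau$ gives (13). Averaging over seeds, some pair $(S,\tau)$ gives (13) with probability greater than $1/3$. ∎
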